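# The Exact Range of Validity of Ancestral Error Estimation for the Particle Filter at a Fixed Horizon

Claude

*Autonomous unpublished manuscript*

*Abstract*—**Liu and Spall, following Chan and Lai, estimate the error covariance matrix of a particle filter by grouping the particles by ancestor. Their theory needs a finite asymptotic covariance. We determine exactly how far this requirement can be relaxed. The horizon and observations are fixed, resampling is multinomial at every step, and the filtering distribution has a mean and does not lie in a hyperplane. The confidence ellipsoids built from the centered estimator have asymptotically correct coverage at all levels if and only if the total error of one family in a Poisson branching process is in the generalized domain of attraction of the normal law. Otherwise they undercover at some level, along a subsequence of particle numbers. Two-step examples show that validity cannot be decided from the laws of the integrands in the asymptotic covariance formula, and that the studentized filter need not behave like the Student statistic of independent families.**

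*Index Terms*—**particle filter, error estimation, infinite variance, self-normalization, branching process**

## I. Introduction

Liu and Spall [1] gave a single-run estimator of the covariance matrix in the central limit theorem for the multivariate particle filter (PF). Such an estimator is used to put a confidence ellipsoid around the PF output. In this paper we characterize the models and proposals for which these ellipsoids are asymptotically valid.

Consider the discrete-time state-space model

$$x_{k+1}=f_k(x_k,w_k),\qquad z_k=g_k(x_k,v_k),\tag{1}$$

with states $x_k\in\mathbb R^d$ and observations $z_k$. At a terminal time $T$, put $\mu=E[x_T|z_{1:T}]$. The error of the PF estimate $\hat x_T$ splits as

$$\hat x_T-x_T=(\hat x_T-\mu)+(\mu-x_T).\tag{2}$$

As in [1], we study the first term as the number $m$ of particles grows.

The PF was introduced in [2], and central limit theorems for it appear in [3]–[5]. Chan and Lai [6] showed that the asymptotic variance can be estimated from the ancestral origins of the particles, and [1] treats the matrix case. Later work gives unbiased versions [7], lag-based versions [8], and estimators of general second-order averages [9]. All of these results concern finite variance, which can fail when the proposal is too light-tailed or the state is heavy-tailed.

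For independent samples the limits of studentization are known. Giné, Götze and Mason [10] proved that Student's statistic is asymptotically standard normal exactly for centered laws in the domain of attraction of the normal law. Giné and Götze [11] proved the multivariate converse under symmetry, and Wang and Zhou [12] recently removed the symmetry. These results correspond to a PF with $T=1$ and constant weights.

Theorem 1 gives the answer for every fixed $T$ and $d$ under multinomial resampling. It assumes only first moments and a nondegenerate filtering distribution. Resampling makes the families compete for a fixed number of offspring, and Theorem 3 shows that this competition can change the limit laws of the studentized error. Necessity therefore does not follow by replacing the families with independent ones and quoting [12]. We instead select particle numbers at which the possible effect of the competition is smaller than the effect of the largest family.

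Section II defines the estimator and the branching process. Section III states the results and proves the main theorem. The lemmas and the examples are proved in the appendix.

## II. Problem Statement

### A. Particle Filter

Fix $T$ and $z_{1:T}$. The model has densities $p_k(x_k|x_{k-1})$ and $p_k(z_k|x_k)$ with respect to σ-finite measures. The proposal $q_k(x_k|x_{1:k-1})$ dominates $p_k(x_k|x_{k-1})$. For $k=1,\dots,T$ the PF performs three steps.

*Update:* extend each of the $m$ paths independently by a draw from $q_k$, giving $\tilde x^j_{1:k}$.

*Reweight:* with $\alpha_k(x_{1:k})=p_k(x_k|x_{k-1})p_k(z_k|x_k)/q_k(x_k|x_{1:k-1})$, set $w_k^j=\alpha_k(\tilde x^j_{1:k})/\sum_l\alpha_k(\tilde x^l_{1:k})$.

*Resample:* if $k<T$, draw $m$ paths independently with probabilities $w_k^j$.

The estimate is $\hat x_T=\sum_jw_T^j\tilde x_T^j$. If all weights vanish at some step, the output is arbitrary. By Lemma 1 this event has probability tending to zero.

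**Assumption A.** We have $0<p(z_{1:k})<\infty$ for $k\le T$. The law of $x_T$ given $z_{1:T}$ has a finite first moment and is not concentrated on a hyperplane.

Let $E_q$ denote expectation for one path drawn from the proposals. Multiplying $\alpha_k$ by a constant does not change the algorithm, so we normalize to $E_q[\alpha_1\cdots\alpha_k]=1$ for each $k$.

### B. Covariance Estimator

Let $A^j$ be the index of the first-generation ancestor of $\tilde x_T^j$. The estimator is

$$\hat\Sigma=m\sum_{i=1}^m\zeta_i\zeta_i^\top,\qquad \zeta_i=\sum_{j:A^j=i}w_T^j(\tilde x_T^j-\hat x_T).\tag{3}$$

The studentized error is

$$R_m=\sup_{\theta\in\mathbb R^d}\frac{m\langle\theta,\hat x_T-\mu\rangle^2}{\theta^\top\hat\Sigma\theta},\qquad 0/0=0.\tag{4}$$

It equals $m(\hat x_T-\mu)^\top\hat\Sigma^{-1}(\hat x_T-\mu)$ when $\hat\Sigma$ is invertible. The ellipsoid of nominal level $P(\chi_d^2\le r)$ covers $\mu$ exactly when $R_m\le r$.

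Let $\eta_k$ be the probability law of $x_{1:k}$ with density $\alpha_1\cdots\alpha_{k-1}$ relative to the proposal law. The usual asymptotic covariance, when finite, is

$$\Sigma=\sum_{k=1}^T\int h_kh_k^\top d\eta_k,\qquad h_k=E_q[\alpha_k\cdots\alpha_T(x_T-\mu)\mid x_{1:k}].\tag{5}$$

These are the formulas of [1] with the origin placed at $\mu$, and with $\hat x_T$ then substituted for $\mu$ in (3). The centering is needed because $\hat x_T-\mu$ is translation invariant. For $d=1$ they agree with [6, Theorem 1].

### C. Family Total

Define a branching process with $T$ generations. The root has state $x_1\sim q_1$. An individual of generation $k<T$ with path $x_{1:k}$ has a Poisson number of children with mean $\alpha_k(x_{1:k})$. Each child extends the path independently by a draw from $q_{k+1}$. Summing over generation $T$, put

$$Y=\sum\alpha_T(x_{1:T})(x_T-\mu),\qquad W=\sum\alpha_T(x_{1:T}).\tag{6}$$

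We call $Y$ the *family total*. Its law does not depend on $m$.

The expected sum of a function over generation $k$ is its $\eta_k$-integral. Hence $EW=1$, $E|Y|<\infty$ and $EY=0$.

Also, $Y$ is not concentrated on a hyperplane. Indeed, with positive probability the tree is a single path of length $T$. Conditionally on this event, the law of the path dominates the posterior, and $Y=\alpha_T(x_T-\mu)$.

The sums of $h_k$ over generation $k$ form a martingale ending at $Y$. Its increments are conditionally centered compound Poisson variables. Thus $E|Y|^2=\sum_k\int|h_k|^2d\eta_k$, and $EYY^\top=\Sigma$ when this sum is finite.

Let $Y_1,Y_2,\dots$ be independent copies of $Y$. We say that $Y$ is in the *generalized domain of attraction of the normal law* (GDOAN) if there are deterministic matrices $B_m$ with

$$B_m(Y_1+\dots+Y_m)\xrightarrow{\rm dist}N(0,I).\tag{7}$$

By Hahn and Klass [13], for a centered $Y$ not concentrated on a hyperplane, this is equivalent to

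$$\lim_{s\to\infty}\ \sup_{|\theta|=1}\frac{s^2P(|\langle\theta,Y\rangle|>s)}{E[\langle\theta,Y\rangle^2\wedge s^2]}=0.\tag{8}$$

## III. Range of Validity of $\hat\Sigma$

**Theorem 1.** *For the PF of Section II under Assumption A, the following are equivalent as $m\to\infty$.*

*(a) $\liminf_mP(R_m\le r)\ge P(\chi_d^2\le r)$ for every $r>0$.*

*(b) $R_m\xrightarrow{\rm dist}\chi^2_d$.*

*(c) The family total $Y$ is in the GDOAN.*

*In that case, with $B_m$ as in (7),*

$$mB_m(\hat x_T-\mu)\xrightarrow{\rm dist}N(0,I),\qquad mB_m\hat\Sigma B_m^\top\xrightarrow{\rm p}I.\tag{9}$$

Under (8), the estimator thus finds the correct normalization even when $\Sigma$ is infinite. When (8) fails, the ellipsoids cannot even be asymptotically conservative at all levels.

### A. Two Examples

One might hope to replace (c) by a tail condition on the integrands $h_k$ in (5). The first example rules this out.

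**Theorem 2.** *Let $\rho$ be any symmetric law on $\mathbb R$ with finite first moment and infinite variance. There is a model with $T=2$, $d=1$ and filtering distribution $\rho$, together with two proposals, such that:*

*(i) for both proposals, $h_1=0$ and $h_2$ has law $\rho$ under $\eta_2$;*

*(ii) statement (b) holds for the first proposal, and statement (a) fails for the second.*

Within this class, finite variance is therefore the weakest condition on the laws of the $h_k$ that guarantees validity.

For vectors $y_1,\dots,y_m$, define the squared self-normalized sum

$$Q(y_1,\dots,y_m)=\sup_\theta\frac{(\sum_i\langle\theta,y_i\rangle)^2}{\sum_i\langle\theta,y_i\rangle^2}=\sup_\theta\sum_i\big(2\langle\theta,y_i\rangle-\langle\theta,y_i\rangle^2\big).$$

It is unchanged when an invertible matrix is applied to all the $y_i$. The second example shows that the dependence between families can persist in the limit.

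**Theorem 3.** *There are a model and a proposal with $T=2$ and $d=1$, satisfying Assumption A, and a sequence of values of $m$, along which $R_m$ and $Q(Y_1,\dots,Y_m)$ have no subsequential limit law on $[0,\infty]$ in common.*

### B. Proof of Theorem 1

Let $\hat Y_i$ and $\hat W_i$ be the sums (6) taken over the terminal PF particles with ancestor $i$. Put $\hat S=\sum_i\hat Y_i$, $\hat W=\sum_i\hat W_i$ and $\pi_i=\hat W_i/\hat W$. Then

$$\hat x_T-\mu=\hat S/\hat W,\qquad \zeta_i=(\hat Y_i-\pi_i\hat S)/\hat W.\tag{10}$$

Lemmas 1 and 2 in the appendix construct the PF and $Y_1,\dots,Y_m$ on one probability space, with two properties.

- We have $\hat W/m\xrightarrow{\rm p}1$ and $\sum_i\pi_i^2\xrightarrow{\rm p}0$.
- If $(Y_i)_{i\le m}$ is bounded in probability in a sequence of deterministic Hilbert seminorms, then $(\hat Y_i-Y_i)_{i\le m}$ tends to zero in probability in those seminorms.

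Let $\hat Q_m=Q(\hat Y_1,\dots,\hat Y_m)$. If $\hat S=0$, then $R_m=\hat Q_m=0$. Otherwise, (10) gives

$$R_m^{-1/2}=\inf_{\langle\theta,\hat S\rangle=1}\Big(\sum_i(\langle\theta,\hat Y_i\rangle-\pi_i)^2\Big)^{1/2},$$

and $\hat Q_m^{-1/2}$ is the same expression without the $\pi_i$. Hence

$$|R_m^{-1/2}-\hat Q_m^{-1/2}|\le\Big(\sum_i\pi_i^2\Big)^{1/2}\xrightarrow{\rm p}0.\tag{11}$$

In particular, (a) holds for $R_m$ if and only if it holds for $\hat Q_m$.

**(c) implies (b).** By the classical normal convergence criterion for triangular arrays, (7) implies $\sum_iB_mY_iY_i^\top B_m^\top\xrightarrow{\rm p}I$. Apply Lemma 2 with

$$\|(v_i)\|^2=\Big|B_m\sum_iv_i\Big|^2+\sum_i|B_mv_i|^2.\tag{12}$$

It shows that this limit and (7) both remain true with $\hat Y_i$ in place of $Y_i$. Moreover $\sum_i|\pi_iB_m\hat S|^2\xrightarrow{\rm p}0$. Now (10) gives (9), and (9) gives (b).

Clearly (b) implies (a).

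**(a) implies (c).** Lemma 3 provides invertible matrices $B_m$, for all large $m$, such that the measures $\nu_m=mP(B_mY\in\cdot)$ satisfy

$$\int\frac{yy^\top}{1+|y|^2}\,d\nu_m=I,\tag{13}$$

and one of the following cases occurs.

*Case 1:* $\nu_m(|y|>\delta)\to0$ for every $\delta>0$.

*Case 2:* for some $\delta>0$ and infinitely many $m$,

$$\nu_m(|y|>\delta)\ge\delta,\qquad\int\log(1+|y|^2)\,d\nu_m\le4d^2.\tag{14}$$

In Case 2 we restrict $m$ to these values. We show that Case 1 gives (c) and that Case 2 contradicts (a).

*The drift is bounded.* Write $y_i=B_mY_i$ and $\beta_m=\int_{|y|\le1}y\,d\nu_m$. In both cases,

$$\int(1\wedge|y|^2)\,d\nu_m\le2d,\qquad\lim_{L\to\infty}\limsup_m\nu_m(|y|>L)=0.$$

By truncation, $\sum_{i\le n}|y_i|^2$ and $\sum_{i\le n}y_i-(n/m)\beta_m$ are bounded in probability whenever $n=O(m)$.

Suppose that $|\beta_m|\to\infty$ along a subsequence. Apply Lemma 2 with the first term of (12) divided by $|\beta_m|^2$. It gives $|B_m\hat S|/|\beta_m|\xrightarrow{\rm p}1$ and $\sum_i|B_m\hat Y_i|^2=O_p(1)$. Therefore

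$$\hat Q_m\ge\frac{|B_m\hat S|^2}{\sum_i|B_m\hat Y_i|^2}\xrightarrow{\rm p}\infty,$$

contrary to (a). So $\beta_m$ is bounded. Consequently Lemma 2 applies, with the seminorm (12), to a PF with $n$ particles whenever $n\to\infty$ and $n=O(m)$.

*Case 1.* Take any subsequence along which $\beta_m\to\beta$. By (13), $\int_{|y|\le1}yy^\top d\nu_m\to I$. Hence $\sum_{i\le m}y_i\xrightarrow{\rm dist}N(\beta,I)$ and $\sum_{i\le m}y_iy_i^\top\xrightarrow{\rm p}I$. By Lemma 2, $\hat Q_m$ converges in law to $|N(\beta,I)|^2$. This limit has mean $d+|\beta|^2$, so (a) forces $\beta=0$. This proves (7).

*Case 2.* Choose $L$ with $\log(1+L^2)=8d^2$, and put $\kappa=1/(32L^2)$. Fix an integer $t\ge8$ and let $\varepsilon=e^{-\kappa t}$. For $n\in\{tm-1,tm,tm+1\}$ define

$$H_{ij}=y_i^\top\Big(\varepsilon I+\sum_{l\le n}y_ly_l^\top\Big)^{-1}y_j,\qquad U_n=\sum_{i,j\le n}H_{ij}.\tag{15}$$

We bound $E\sum_iH_{ii}^2$ from above and from below as $m\to\infty$. The two bounds will be incompatible for large $t$.

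*Upper bound.* By (14), $\nu_m(|y|>L)\le1/2$. Then (13) gives $\int_{|y|\le L}yy^\top d\nu_m\succeq I/2$.

We use the matrix Chernoff inequality [14]. It states that if independent matrices satisfy $0\preceq X_i\preceq L^2I$ and $\lambda_{\min}(\sum EX_i)=\ell$, then

$$P\Big(\lambda_{\min}\Big(\sum X_i\Big)\le\ell/2\Big)\le de^{-\ell/(8L^2)}.$$

Take $X_i=y_iy_i^\top1_{\{|y_i|\le L\}}$, so that $\ell\ge t/4$. With probability at least $1-d\varepsilon$, all eigenvalues of $\sum_{i\le n}y_iy_i^\top$ exceed 1. Hence

$$E\operatorname{tr}H\ge d-2d^2\varepsilon.\tag{16}$$

Next, note that

$$U_n=\sup_\theta\Big\{\sum_{i\le n}\big(2\langle\theta,y_i\rangle-\langle\theta,y_i\rangle^2\big)-\varepsilon|\theta|^2\Big\}.$$

This has two consequences. First, the same quantity computed from the vectors $B_m\hat Y_i$ of an $n$-particle PF is at most $\hat Q_n$. By Lemma 2 and continuity, it differs from $U_n$ by $o_p(1)$. So (a) implies that every subsequential limit $U$ of $U_n$ is stochastically dominated by $\chi_d^2$. Second,

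$$U_n\le\varepsilon^{-1}\Big|\sum_{i\le n}y_i1_{\{|y_i|\le1\}}\Big|^2+\sum_{i\le n}1_{\{|y_i|>1\}}.$$

Both sums have independent terms bounded by 1, and their means and variances are bounded in $m$. Thus every moment of $U_n$ is bounded in $m$, and moments converge along with the laws.

Couple $U\le Z$ with $Z\sim\chi_d^2$. Lemma 4 gives $\Delta_n:=EU_n-E\operatorname{tr}H\ge0$. With (16), we obtain

$$0\le E(Z-U)\le2d^2\varepsilon,\qquad\limsup_m\Delta_n\le2d^2\varepsilon,\qquad EU^3\le EZ^3.$$

By the Cauchy–Schwarz inequality,

$$d(d+2)-EU^2\le2E\big[Z^{3/2}(Z-U)^{1/2}\big]\le2(2d^2\varepsilon\,EZ^3)^{1/2}.$$

These estimates hold for all three choices of $n$. Inserting them in Lemma 4 with $n=tm$ gives

$$\limsup_mE\sum_iH_{ii}^2\le C_d\,e^{-\kappa t/2},\tag{17}$$

where $C_d$ depends only on $d$.

*Lower bound.* Let $n=tm$ and $\gamma=\kappa/5$. Consider three events.

1. Every $i\le n$ satisfies $1+|y_i|^2\le e^{\gamma t}$. By (14) and Markov's inequality, this has probability at least $(1-4d^2/(\gamma n))^n$ for large $n$, which tends to $e^{-4d^2/\gamma}$.
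2. We have $\sum_i|y_i|^2/(1+|y_i|^2)\le t^2$. By (13), this fails with probability at most $d/t$.
3. Some $|y_i|$ exceeds $\delta$. By (14), this fails with probability at most $e^{-\delta t}$.

On their intersection, $\sum_j|y_j|^2\le t^2e^{\gamma t}$. Since $H_{ii}\ge|y_i|^2/(1+\sum_j|y_j|^2)$, it follows that

$$\liminf_mE\sum_iH_{ii}^2\ge\Big(e^{-4d^2/\gamma}-\frac dt-e^{-\delta t}\Big)\frac{\delta^4}{(1+t^2e^{\gamma t})^2}.\tag{18}$$

As $t\to\infty$, the right side is of order $t^{-4}e^{-2\kappa t/5}$. This contradicts (17), so Case 2 is impossible. ∎

Theorem 1 shows that (8) is the weakest condition under which the ellipsoids from (3) are valid at all levels. When (8) fails, the theorem does not identify the level at which they undercover. It also does not address growing horizons or other resampling schemes.

## IV. Appendix

### A. Coupling with Independent Families

Poisson offspring numbers have been used as a resampling scheme in their own right [15]. Here we embed the multinomial PF in independent Poisson trees.

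Take $m$ independent roots with law $q_1$. Each individual of generation $k<T$ has its own clock on $(0,\infty)$ and gives birth at the points of a Poisson process of rate $\alpha_k$. Children extend the path using $q_{k+1}$.

For $\tau\in[0,\infty)^{T-1}$, retain all roots. Retain an individual of generation $k+1$ if its parent is retained and its birth time is at most $\tau_k$. Let $Y_i(\tau)$ and $W_i(\tau)$ be the sums (6) over the retained part of tree $i$, and write $\mathbf Y(\tau)=(Y_i(\tau))_{i\le m}$. At $\tau=\mathbf1=(1,\dots,1)$ these are independent copies of $Y$ and $W$.

Define $\hat\tau_k$ recursively as the time of the $m$th birth to the individuals retained in generation $k$ under $\hat\tau_1,\dots,\hat\tau_{k-1}$.

**Lemma 1.** *The forest retained at $\hat\tau$ has the law of the PF, so we may take $\hat Y_i=Y_i(\hat\tau)$ and $\hat W_i=W_i(\hat\tau)$. Moreover, $\hat\tau\to\mathbf1$, $\hat W/m\to1$ and $\sum_i\pi_i^2\to0$ in probability.*

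*Proof.* Given the first $k$ generations, the successive births to retained individuals have independent parents, chosen with probabilities $w_k^j$. The first $m$ births therefore perform one resampling and one update.

For deterministic $\tau$, one tree retains on average $\tau_1\cdots\tau_k$ individuals of generation $k+1$. This count is monotone in $\tau$. Suppose that $\hat\tau_l\xrightarrow{\rm p}1$ for $l<k$. Bound these times by $1\pm\delta$, apply the law of large numbers, and let $\delta\to0$. The number of births by time $s$ to the retained generation $k$ is then $m(s+o_p(1))$. Thus $\hat\tau_k\xrightarrow{\rm p}1$. In particular, the total weight is positive with probability tending to one.

The same argument gives $\hat W/m\xrightarrow{\rm p}1$. Finally, with probability tending to one, $\max_i\hat W_i\le\max_iW_i(2\cdot\mathbf1)$. The last maximum is $o_p(m)$ by integrability. Hence $\sum_i\pi_i^2\le\max_i\pi_i\xrightarrow{\rm p}0$. ∎

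**Lemma 2.** *Along any sequence $m\to\infty$, let $\|\cdot\|$ be deterministic Hilbert seminorms on $(\mathbb R^d)^m$. If $\|\mathbf Y(\mathbf1)\|=O_p(1)$, then $\|\mathbf Y(\hat\tau)-\mathbf Y(\mathbf1)\|\xrightarrow{\rm p}0$.*

*Proof.* We use Montgomery-Smith's inequality [16]. There is a universal constant $c\ge1$ such that the partial sums $S_j$ of i.i.d. vectors $\xi_j$ in a Banach space satisfy

$$P\Big(\max_{j\le K}\|S_j\|>cs\Big)\le cP(\|S_K\|>s).\tag{19}$$

*Step 1: a maximal inequality.* Condition on the first $k$ generations. As $\tau_k$ varies, $\mathbf Y(\tau)$ is a compound Poisson process whose values are functions of the other coordinates of $\tau$.

Apply (19) to one coordinate at a time on a finite equally spaced grid. At each stage, use as norm the maximum over the coordinates already treated. Refining the grid and using right continuity gives, for every $b\in(0,\infty)^{T-1}$,

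$$P\Big(\sup_{\tau\le b}\|\mathbf Y(\tau)\|>c^Ts\Big)\le c^TP(\|\mathbf Y(b)\|>s).\tag{20}$$

Doubling one coordinate of $\tau$ produces a sum of two vectors, each distributed as $\mathbf Y(\tau)$. Hence $\|\mathbf Y(2\cdot\mathbf1)\|=O_p(1)$.

*Step 2: one summand is small.* For i.i.d. vectors in a Hilbert space we claim that

$$P(\|\xi_1\|>\epsilon)\le2cP(\|S_K\|>s)+\frac{200c^2s^2}{K\epsilon^2}.\tag{21}$$

Let $p=P(\|S_K\|>s)$. We may assume $cp\le1/2$. Put $\xi_j'=\xi_j1_{\{\|\xi_j\|\le2cs\}}$, with partial sums $S_j'$. By (19), outside an event of probability at most $cp$, no term is truncated and $\|S_j'\|\le cs$ for all $j\le K$.

Let $\sigma=K\wedge\min\{j:\|S_j'\|>cs\}$. Then $E\sigma\ge K/2$ and $\|S'_\sigma\|\le3cs$. Wald's two identities give

$$\|E\xi_1'\|\le6cs/K,\qquad E\sigma\cdot E\|\xi_1'-E\xi_1'\|^2=E\|S'_\sigma-\sigma E\xi_1'\|^2\le(9cs)^2.$$

Thus $E\|\xi_1'\|^2\le200c^2s^2/K$, and (21) follows from Markov's inequality.

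*Step 3: continuity at $\mathbf1$.* Let $b$ have $k$th coordinate $2/K$ and all other coordinates equal to 2. Given the first $k$ generations, $\mathbf Y(2\cdot\mathbf1)$ is a sum of $K$ independent copies of $\mathbf Y(b)$. Apply (21) conditionally, take expectations, and use (20). Letting $K\to\infty$ and then $s\to\infty$ yields, for every $\epsilon>0$,

$$\lim_{K\to\infty}\limsup_mP\Big(\sup_{\tau\le b}\|\mathbf Y(\tau)\|>\epsilon\Big)=0.$$

By stationarity of increments, the same holds for the oscillation of $\mathbf Y$ over $\tau_k\in[1-1/K,1+1/K]$, uniformly over the other coordinates in $[0,2]$. Move from $\mathbf1$ to $\hat\tau$ one coordinate at a time and use Lemma 1. ∎

### B. Choice of Scale

**Lemma 3.** *Let $Y$ be integrable and not concentrated on a hyperplane. There are invertible matrices $B_m$, for all large $m$, which satisfy (13) and for which Case 1 or Case 2 holds.*

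*Proof.* We use a population version of an M-estimator of scatter [17]. For positive definite $\Lambda$, put

$$J_m(\Lambda)=mE\log(1+Y^\top\Lambda Y)-\log\det\Lambda.$$

By compactness, there is $r>0$ with $P(|\langle\theta,Y\rangle|>r)\ge r$ for all unit vectors $\theta$. If $\lambda$ is the largest eigenvalue of $\Lambda$, then

$$J_m(\Lambda)\ge mr\log(1+r^2\lambda)-d\log\lambda.$$

Also $J_m(\Lambda)\ge-\log\det\Lambda$. So $J_m$ has a minimizer $\Lambda_m$ when $mr>d$. With $B_m=\Lambda_m^{1/2}$, the first-order condition is (13). Define

$$F(m)=J_m(\Lambda_m),\qquad G(m)=\int\log(1+|y|^2)\,d\nu_m,\qquad D(m)=\int\frac{|y|^4}{(1+|y|^2)^2}\,d\nu_m.$$

*Claim 1: for every large $m_0$, some $j\ge0$ has $G(2^jm_0)\le4d^2$.*

Minimality gives

$$F(m)\le J_m(I/m^2)\le2E|Y|+2d\log m,\qquad F(m)\le J_m(\Lambda_{2m})=F(2m)-\tfrac12G(2m).$$

Summing the second inequality and using the first, we get $\sum_{j=1}^NG(2^jm_0)\le(4d\log2)N+O(1)$. The claim follows because $4d\log2<4d^2$.

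*Claim 2: if $D(2m)<1/(8d)$ and $G(2m)\le4d^2$, then $G(m)\le4d^2$.*

Let $\Lambda=B_{2m}^{-1}\Lambda_mB_{2m}^{-1}$. The trace of (13) at $m$ gives

$$\int\frac{y^\top\Lambda y}{1+y^\top\Lambda y}\,d\nu_{2m}=2d.$$

Suppose that $\Lambda$ has a unit eigenvector $e$ with eigenvalue at least $4d$. Put $u=\langle e,y\rangle^2/(1+|y|^2)$. The integrand is then at least $4du/(1+4du)\ge4du-16d^2u^2$. By (13) at $2m$, this gives $2d\ge4d-16d^2D(2m)>2d$, a contradiction.

Hence $\Lambda\preceq4dI$, and

$$G(m)\le\tfrac12\int\log(1+4d|y|^2)\,d\nu_{2m}\le\tfrac12\int\Big(\log(1+|y|^2)+\frac{4d|y|^2}{1+|y|^2}\Big)d\nu_{2m}\le4d^2.$$

*Conclusion.* If $D(m)\to0$, Case 1 holds. Otherwise there is $c_0>0$ with $D(m_0)\ge c_0$ for arbitrarily large $m_0$. For each such $m_0$, take the least $j$ given by Claim 1 and put $m=2^jm_0$.

If $j=0$, then $D(m)\ge c_0$. If $j>0$, Claim 2 and the minimality of $j$ give $D(m)\ge1/(8d)$. Since $D(m)\le d\delta^2+\nu_m(|y|>\delta)$, a small enough $\delta$ gives (14). ∎

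### C. A Moment Inequality

The idea of detecting large summands through low moments of a self-normalized sum comes from [10], and for vectors from [11], [12]. We need a regularized form with an explicit remainder.

**Lemma 4.** *Let $y_1,y_2,\dots$ be i.i.d. in $\mathbb R^d$ and let $\varepsilon>0$. Define $H$ and $U_n$ by (15), and put $\Delta_n=EU_n-E\operatorname{tr}H$. Then $\Delta_n\ge0$, and for $n\ge2$,*

$$2E\sum_{i\le n}H_{ii}^2\le(d+2)EU_n-EU_n^2+6\big\{d\,\Delta_{n+1}(1+EU_{n-1}^3)\big\}^{1/2}.$$

*Proof.* We have $0\preceq H\preceq I$ and $\operatorname{tr}H\le d$, so all the expectations are finite. Let $C=(\varepsilon I+\sum_{l<n}y_ly_l^\top)^{-1/2}$, and put

$$v=C\sum_{l<n}y_l,\quad u=Cy_n,\quad u'=Cy_{n+1},\quad a=|u|^2,\quad a'=|u'|^2,\quad b=\langle u,v\rangle.$$

Thus $|v|^2=U_{n-1}$. Let $E'$ denote expectation given $y_1,\dots,y_{n-1}$. Define the tensors $M_k=E'[u^{\otimes(2k+1)}/(1+a)^{k+1}]$, with Euclidean norm $|M_k|$.

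For the sample of size $n+1$, inversion of a $2\times2$ matrix gives

$$H_{n,n+1}=\frac{\langle u,u'\rangle}{(1+a)(1+a')-\langle u,u'\rangle^2}=\sum_{k\ge0}\frac{\langle u,u'\rangle^{2k+1}}{(1+a)^{k+1}(1+a')^{k+1}}.$$

The terms have a common sign, so the partial sums are bounded by 1 in absolute value. Since $u$ and $u'$ are conditionally i.i.d., $E'H_{n,n+1}=\sum_k|M_k|^2$. By exchangeability,

$$\Delta_{n+1}\ge n^2E(|M_0|^2+|M_1|^2)\ge0.\tag{22}$$

Return to the sample of size $n$, and let $e_i=\sum_{j\ne i}H_{ij}$. The Sherman–Morrison formula gives

$$H_{nn}=\frac a{1+a},\qquad e_n=\frac b{1+a},\qquad U_n=|v|^2+\frac{a+2b-b^2}{1+a}.$$

Since $U_n=\operatorname{tr}H+\sum_ie_i$, exchangeability yields

$$EU_n^2\le dEU_n+2E\sum_ie_i^2+nE\Big[\frac{|v|^2b}{1+a}+\frac{ab-b^3}{(1+a)^2}\Big].$$

Also $\sum_i(H_{ii}+e_i)^2\le U_n$, because $H^2\preceq H$. Using this to eliminate $\sum_ie_i^2$, we obtain

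$$EU_n^2\le(d+2)EU_n-2E\sum_iH_{ii}^2+nE\Big[\frac{|v|^2b}{1+a}-\frac{3ab+b^3}{(1+a)^2}\Big].$$

The $E'$-expectation of the last bracket equals

$$|v|^2\langle M_0,v\rangle-\langle M_1,\,3I\otimes v+v^{\otimes3}\rangle.$$

Its absolute value is at most $4\sqrt d\,(1\vee|v|^3)(|M_0|+|M_1|)$. The Cauchy–Schwarz inequality and (22) finish the proof. ∎

### D. Proof of Theorem 2

Cut $\mathbb R$ into bounded symmetric sets, each carrying a positive second moment of $\rho$. Divide the restriction of $\rho$ to each set into finitely many equal parts with second moment at most 1. This gives $\rho=\sum_{n\ge1}a_n\rho_n$, where $\rho_n$ is a symmetric law supported on some interval $[-r_n,r_n]$, and

$$v_n:=a_n\int x^2d\rho_n\in(0,1],\qquad\sum_nv_n=\infty.$$

Let $P(x_1=n)=a_n$, and let $x_2\sim\rho_n$ given $x_1=n$. Take the observations independent of the states.

Given numbers $s_n\ge r_n$, use the proposal $q_1(n)=v_n/s_n^2$, which is at most $a_n$. Put the remaining proposal mass on the state 0, whose weight is zero. Let $q_2$ be the true transition. Then (i) holds for every choice of the $s_n$.

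Given that the root is $n$, the variable $Y$ is compound Poisson with jump law $\rho_n$ and variance $s_n^2$. Its fourth moment is at most $3s_n^4+r_n^2s_n^2\le4s_n^4$. In particular, $EY^2=\sum_nv_n=\infty$.

*First proposal.* Choose $s_{n+1}\ge2s_n$. For every $s>0$, Markov's inequality gives

$$s^2P(|Y|>s)\le\sum_n\min\Big(\frac{s^2}{s_n^2},\frac{4s_n^2}{s^2}\Big)<7.$$

Since $E[Y^2\wedge s^2]\to\infty$, condition (8) holds. Theorem 1 gives (b).

*Second proposal.* Group the indices into consecutive finite blocks $I_j$ whose sums $b_j=\sum_{n\in I_j}v_n$ satisfy $b_j\ge1+b_1+\dots+b_{j-1}$. Put $s_n=\sigma_j$ for $n\in I_j$. Here $\sigma_j\ge\max_{n\in I_j}r_n$ is chosen to grow so fast that $\sigma_j^2\sum_{l>j}b_l/\sigma_l^2\le1$.

Let $s=\sigma_j/2$. For $n\in I_j$, the Paley–Zygmund inequality gives $P(|Y|>s\mid x_1=n)\ge9/64$. Hence

$$s^2P(|Y|>s)\ge b_j/32,\qquad E[Y^2\wedge s^2]\le b_1+\dots+b_j+1\le2b_j.$$

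So (8) fails, and by Theorem 1 so does (a). ∎

### E. Proof of Theorem 3

Let $m_1=4096$, $m_{n+1}=2^{m_n}$ and $\lambda_n=m_n^{3/4}$. Again take uninformative observations, and let $q_2$ be the true transition. For $n\ge1$ define the model and proposal as follows.

| $x_1$ | Prior mass | Proposal mass | $x_2$ given $x_1$ |
|---|---|---|---|
| $n$ | $(\lambda_n+1)/m_n$ | $1/m_n$ | $1$ with probability $\lambda_n/(\lambda_n+1)$, otherwise $-\lambda_n$ |
| $-n$ | $2^{-n-1}$ | $1/m_n^2$ | $0$ |
| $0$ | remainder | remainder | $0$ |

Then $E|x_2|=\sum_n2\lambda_n/m_n<\infty$ and $\mu=0$, so Assumption A holds.

Take $m=m_n$ with $n\to\infty$, and note that $2^n=m^{o(1)}$. Call a root *large* if $x_1=n$, and *ordinary* if $|x_1|<n$. With probability tending to one, there are no other roots. The number $K$ of large roots converges in law to Poisson(1).

The weights of ordinary roots, and the states of their children, are bounded by $(\log_2m)^2$. The total weight of the first generation is therefore $m(1-2^{-n})+O_p(m^{3/4})$. It follows that

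$$\hat\tau_1=1+2^{-n}(1+o_p(1)).$$

Given the roots, the ordinary family totals are martingales in $\tau$. By Doob's inequality, their sum and their root sum of squares are $O_p(m^{1/2+o(1)})$, uniformly over $\tau\le2$. At $\tau=1$, given which roots are ordinary, these totals are i.i.d. and centered. Their variance is at least 1 and their fourth moment is $m^{o(1)}$. So their statistic $Q$ converges in law to $\chi_1^2$.

A large family has total $N(\lambda_n\tau)-\lambda_nN'(\tau)$, where $N$ and $N'$ are independent unit Poisson processes. With probability tending to one, $N'(\hat\tau_1)=N'(1)$. At both $\tau=1$ and $\tau=\hat\tau_1$, the total is therefore

$$\lambda_n(\tau-N'(1))+O_p(m^{3/8}).$$

*Independent families.* At $\tau=1$, suppose that every large family has $N'(1)=1$. The large families are then negligible, and $Q$ is asymptotically $\chi_1^2$. This event has limiting probability $\exp\{-(1-e^{-1})\}>1/2$. So every limit law of $Q(Y_1,\dots,Y_m)$ gives the rationals mass less than $1/2$.

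*The filter.* At $\tau=\hat\tau_1$, every large family has a total of magnitude at least $2^{-n}m^{3/4}(1+o_p(1))$. The large families thus dominate whenever $K\ge1$. On that event, $\hat Q_m$ is within $o_p(1)$ of a rational number. This number is $K$ if all $N_i'(1)$ equal 1, and otherwise it is

$$\frac{\big(\sum_{i\le K}(1-N_i'(1))\big)^2}{\sum_{i\le K}(1-N_i'(1))^2}.$$

The joint law of $K$ and the $N_i'(1)$ converges. By (11), every limit law of $R_m$ gives the rationals mass at least $1-e^{-1}>1/2$. ∎

## References

[1] Liu, Z. and Spall, J. C., "Error estimation for the particle filter," Proc. Conference on Information Sciences and Systems, 2019.

[2] Gordon, N., Salmond, D., and Smith, A., "Novel approach to nonlinear/non-Gaussian Bayesian state estimation," IEE Proceedings F, vol. 140, pp. 107–113, 1993.

[3] Del Moral, P. and Guionnet, A., "Central limit theorem for nonlinear filtering and interacting particle systems," Ann. Appl. Probab., vol. 9, pp. 275–297, 1999.

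[4] Chopin, N., "Central limit theorem for sequential Monte Carlo methods and its application to Bayesian inference," Ann. Statist., vol. 32, pp. 2385–2411, 2004.

[5] Douc, R. and Moulines, E., "Limit theorems for weighted samples with applications to sequential Monte Carlo methods," Ann. Statist., vol. 36, pp. 2344–2376, 2008.

[6] Chan, H. P. and Lai, T. L., "A general theory of particle filters in hidden Markov models and some applications," Ann. Statist., vol. 41, pp. 2877–2904, 2013.

[7] Lee, A. and Whiteley, N., "Variance estimation in the particle filter," Biometrika, vol. 105, pp. 609–625, 2018.

[8] Olsson, J. and Douc, R., "Numerically stable online estimation of variance in particle filters," Bernoulli, vol. 25, pp. 1504–1535, 2019.

[9] Cérou, F., Héas, P., and Rousset, M., "Extended variance estimation in Sequential Monte Carlo," arXiv:2612.13796, 2026.

[10] Giné, E., Götze, F., and Mason, D. M., "When is the Student t-statistic asymptotically standard normal?" Ann. Probab., vol. 25, pp. 1514–1531, 1997.

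[11] Giné, E. and Götze, F., "On standard normal convergence of the multivariate Student t-statistic for symmetric random vectors," Electron. Commun. Probab., vol. 9, pp. 162–171, 2004.

[12] Wang, S. and Zhou, W., "Hotelling's T² and the generalized domain of attraction of the normal law," arXiv:2611.14977, 2026.

[13] Hahn, M. G. and Klass, M. J., "Matrix normalization of sums of random vectors in the domain of attraction of the multivariate normal," Ann. Probab., vol. 8, pp. 262–280, 1980.

[14] Tropp, J. A., "User-friendly tail bounds for sums of random matrices," Found. Comput. Math., vol. 12, pp. 389–434, 2012.

[15] Cąkała, T., Miasojedow, B., and Niemiro, W., "Particle MCMC with Poisson resampling: parallelization and continuous time models," arXiv:1707.01660, 2017.

[16] Montgomery-Smith, S. J., "Comparison of sums of independent identically distributed random vectors," Probab. Math. Statist., vol. 14, pp. 281–285, 1993.

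[17] Kent, J. T. and Tyler, D. E., "Redescending M-estimates of multivariate location and scatter," Ann. Statist., vol. 19, pp. 2102–2119, 1991.
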